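# Non-Stationary Reinforcement Learning Pays Only for the Drift of the Advantage Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel formulations of reinforcement learning suggest that an agent should pay only for changes in its environment that move the inner solution. Known bounds on policy regret instead charge for changes in rewards and dynamics. We show that it suffices to charge for the drift of the optimal *advantage* function. Suppose this function lies in a known $d$-dimensional space and is constant on $L$ intervals, while rewards, dynamics and optimal values may change in every episode. We obtain dynamic regret $\widetilde O(d\sqrt{LT})$ without knowing $L$, which is minimax optimal for unregularized control. Under gradual drift of total size $\Delta$, the same algorithm has the optimal dependence $\Delta^{1/3}T^{2/3}$. In finite MDPs with any positive entropy regularization, the regret is therefore polynomial in the problem size and governed only by changes of the optimal policy. Without regularization, a stable optimal policy alone leaves a cost exponential in the horizon. The results are statistical: the algorithm takes time exponential in $d$.

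## 1 Introduction

Bilevel optimization lets an agent learn a world model for the sake of control. The inner problem computes the action-value function of the model, and the outer problem judges the model by that function (Nikishin et al., 2022; Petrulionyte et al., 2024). Bohne et al. (2026) brought this approach to changing environments. They bound a local regret in terms of the variation of the outer objective and of the inner solution, and they apply their method to soft Q-learning under drift.

Their work raises a question that local regret cannot answer. Can an agent collect nearly optimal *reward* when only the inner solution is stable? Existing theory for non-stationary reinforcement learning asks the whole environment to change slowly or rarely. If transitions change arbitrarily, learning is exponentially hard even with two states per layer (Tian et al., 2021).

We answer the question positively, and less than stability of the inner solution is needed. The agent plays one episode in each of the unknown MDPs $M_1,\dots,M_T$ and is judged by

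$$
\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_\pi J_t(\pi)-J_t(\pi_t)\Big),\tag{DR}
$$

where $J_t$ is the expected return in $M_t$. We restrict only the drift of $A_t^\star=Q_t^\star-V_t^\star$. This is the optimal action-value function up to an arbitrary state-dependent shift. Our contributions are as follows.

1. We give a score that is unbiased for the optimal value when evaluated at the true advantage function, whatever the current dynamics. It yields *AdvantageHedge*, which has regret $\widetilde O(d\sqrt T)$ when only the advantage is stable.
2. We give a restart scheme that needs no knowledge of the drift and no stability of the optimal value. Together, the two algorithms achieve
$$\widetilde O\big(\min\{d\sqrt{LT},\ d\sqrt T+d^{5/6}\Delta^{1/3}T^{2/3}\}\big).$$
3. We show that for unregularized control the first bound is optimal up to logarithms, and the second up to a further factor $d^{1/6}$.
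4. We show that if only the unregularized optimal policy is stable, the rate is $\sqrt{K^HLT}$ up to logarithms of $T$ and of the number of policies. Here $K$ is the number of actions and $H$ the horizon.

*Section 2* discusses earlier work and *Section 3* gives the setting. *Sections 4 and 5* present the algorithms and their guarantees. *Section 6* contains lower bounds and an example on which time-smoothed Bellman error fails. Proofs are in the Appendix.

## 2 Related Work

**Online and functional bilevel optimization.** Functional bilevel optimization is due to Petrulionyte et al. (2024), and its non-stationary version to Bohne et al. (2026). Jia et al. (2026) give optimal local regret bounds in the deterministic parametric case. These results control hypergradients, whereas (DR) compares with the best policy of each episode. The idea that a model need only preserve values is the value equivalence principle of Grimm et al. (2020).

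**Non-stationary reinforcement learning.** Mao et al. (2021) obtain the $T^{2/3}$ rate in finite MDPs, and Wei and Luo (2021) obtain it without prior knowledge. Recent work includes Wang et al. (2026) and Gerogiannis et al. (2026). All of these measure changes of rewards and transitions. Zhang et al. (2026) relate tracking error to the motion of $Q^\star$, which they bound through the motion of the MDP. Jin et al. (2023) allow adversarial transitions and pay for their total corruption. To our knowledge, no earlier bound that is polynomial in the horizon depends on advantage drift alone.

**Learning advantages.** The identity in Lemma 4.1 is classical. It underlies A-learning and structural nested models (Murphy, 2003; Robins, 2004), and its soft form is path consistency (Nachum et al., 2017). Semiparametric bandits allow an adversarial baseline in one-step problems (Greenewald et al., 2017; Krishnamurthy et al., 2018). For a fixed MDP, our assumption is implied by linearity of both $Q^\star$ and $V^\star$ (Du et al., 2021; Liu et al., 2025). Our update adapts exponential weights for linear bandits (Dani et al., 2007), with a variance bonus as in Bartlett et al. (2008). Policy values are not linear in our hypotheses, and the new score is what makes the adaptation possible.

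**Adapting to unknown drift.** Random replays at many scales come from Auer et al. (2019) and Wei and Luo (2021), and we borrow this schedule. The tests of Wei and Luo need a stable optimal value, so we replace them by randomized comparisons. Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) adapt to the number of best-arm switches in multi-armed bandits. Theorem 6.2 extends that guarantee to policy classes and MDPs.

## 3 Preliminaries

### 3.1 Soft Action-Value Functions

The state space is a disjoint union of layers $\mathcal S_1,\dots,\mathcal S_H$, which may be infinite. There are $K$ actions. Each MDP $M_t$ specifies an initial distribution and the law of the reward and next state given $(s,a)$. The sequence $M_1,\dots,M_T$ is arbitrary but fixed in advance. In each episode the agent sees its trajectory $\xi=(s_h,a_h)_{h\le H}$ and its total reward $G=\sum_hr_h$.

Fix a temperature $\tau\ge0$. For a bounded function $f$ of state-action pairs, define

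$$
V_f(s)=\tau\log\Big(\frac1K\sum_ae^{f(s,a)/\tau}\Big),\qquad \pi_f(a\mid s)=\frac1Ke^{(f(s,a)-V_f(s))/\tau}.
$$

At $\tau=0$ these are the maximum and a fixed greedy policy. We set $V_f=0$ after layer $H$ and write

$$
f(\xi)=\sum_hf(s_h,a_h),\qquad \|f\|=\sum_h\sup_{s\in\mathcal S_h,\,a}|f(s,a)|,\qquad \nu(f)=\sum_h\sup_{s\in\mathcal S_h}|V_f(s)|.
$$

The return of a policy $\pi$ is $Y=G-\tau\sum_h\log(K\pi(a_h\mid s_h))$, and $J_t(\pi)$ is its mean in $M_t$. Let $\mathcal T_tf(s,a)=\mathbb E_t[r+V_f(s')\mid s,a]$. Up to an additive constant, this is the episodic form of the Bellman target used by Bohne et al. (2026).

Let $Q_t^\star$ be the fixed point of $\mathcal T_t$, and put $V_t^\star=V_{Q_t^\star}$ and $A_t^\star=Q_t^\star-V_t^\star$. The optimal value is $J_t^\star=\mathbb E_tV_t^\star(s_1)$. For $\tau>0$, the optimal policy satisfies

$$
A_t^\star=\tau\log(K\pi_t^\star).\tag{1}
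$$

**Assumption 3.1.** The agent knows a constant $B$ and a $d$-dimensional space $\mathcal H$ of bounded functions. Always $|G|\le B$. For every $t$, some $f\in\mathcal H$ with $\|f\|\le B$ satisfies $\|f-A_t^\star\|\le\varepsilon$. The agent need not know $\varepsilon$.

No structure is imposed on the rewards, the transitions or $V_t^\star$.

### 3.2 Advantage Drift

We measure non-stationarity by

$$
L_T=1+\sum_{t<T}\mathbf 1\{A_{t+1}^\star\ne A_t^\star\},\qquad \Delta_T=\sum_{t<T}\|A_{t+1}^\star-A_t^\star\|.
$$

The map $f\mapsto V_f(s)$ is 1-Lipschitz in the supremum norm. Backward induction therefore gives

$$
\Delta_T\le2\sum_{t<T}\|Q^\star_{t+1}-Q^\star_t\|\le2H\sum_{t<T}\|(\mathcal T_{t+1}-\mathcal T_t)Q_t^\star\|.
$$

So $\Delta_T$ is controlled by the path variation of the action-value function, and hence by the usual variation of rewards and transitions.

It can vanish while both of those grow linearly. Fix $A$ with $V_A=0$. Take *any* transition kernels $P_t$ and any bounded state functions $v_t$ that vanish after layer $H$. With mean rewards $A+v_t-P_tv_t$ we have $Q_t^\star=A+v_t$, so $A_t^\star=A$ for all $t$. This is the shaping construction of Ng et al. (1999).

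## 4 AdvantageHedge: Learning under Arbitrary Dynamics

We first treat periods in which the advantage is nearly constant. Dividing rewards, functions and $\tau$ by $B$, we take $B=1$ in the algorithms and proofs.

**Lemma 4.1 (Corrected Return).** For every policy $\pi$, $\ \mathbb E_t^\pi[G-A_t^\star(\xi)]=J_t^\star$.

A correct hypothesis thus recovers the optimal value from the trajectories of any policy. An incorrect hypothesis may report a larger value, so one cannot simply maximize the corrected return. We reweight it so that the hypotheses, on average, claim only what the agent earned.

Let $\mathcal F$ be a $1/T$-net of the unit ball of $\mathcal H$, contained in that ball, with $|\mathcal F|\le(3T)^d$. Let $\psi(f)\in\mathbb R^{d+1}$ consist of a one followed by the coordinates of $f$. For a distribution $q$ with full support on $\mathcal F$, define

$$
k_q(f,g)=\psi(f)^\top\Big(\sum_{f'}q(f')\psi(f')\psi(f')^\top\Big)^{+}\psi(g),
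$$

where $+$ denotes the pseudoinverse. This is the reproducing kernel of the affine functions in $L^2(q)$.

**Lemma 4.2 (Advantage Score).** Draw $g\sim q$, play $\pi_g$ in $M_t$, and set $X(f)=k_q(f,g)\,(G-f(\xi))$. Then:

1. $\sum_fq(f)X(f)=G-g(\xi)$.
2. $\mathbb EX(f)\ge J_t^\star-\|f-A_t^\star\|\sqrt{k_q(f,f)}$ for every $f\in\mathcal F$, with equality if $f=A_t^\star$.
3. $\mathbb EX(f)^2\le4k_q(f,f)$, and $\sum_fq(f)k_q(f,f)\le d+1$.

In general $X(f)$ is a biased estimate of the value of $\pi_f$. It is correct at the true hypothesis, and its $q$-average is within $\nu(g)$ of the realized return. Exponential weights needs accuracy only in these two places.

> **Algorithm 1: AdvantageHedge$(n)$**
>
> Set $\eta=n^{-1/2}$ and let $q$ be uniform on $\mathcal F$. In each episode:
>
> 1. Draw $g\sim q$, play $\pi_g$, and observe $\xi$ and $G$.
> 2. For each $f\in\mathcal F$, compute
> $$z(f)=\operatorname{clip}(\eta X(f))+2\min\{1,\eta^2k_q(f,f)\}-\eta\nu(f),$$
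> where clip projects onto $[-1,1]$.
> 3. Multiply each $q(f)$ by $e^{z(f)}$ and normalize.

**Definition 4.3 (Calm Set).** A set $E$ of episodes is *calm* if $\sum_{t\in E}\|f-A_t^\star\|^2\le9d$ for some $f\in\mathcal F$.

**Theorem 4.4.** On any fixed calm set of at most $n$ episodes, AdvantageHedge$(n)$ has expected regret at most $121\,d\log(3T)\sqrt n$.

## 5 AdvantageHedge with Unknown Drift

A fall in reward is no evidence that the advantage has changed, since $J_t^\star$ may move freely. We therefore compare a long-running *incumbent* with freshly started *challengers* on randomly interleaved episodes.

The scheme accepts any base algorithm $\mathsf{Base}(n)$ that maintains a distribution over policies. A *slot of level $j\ge1$* is an interval $\{2^jb+1,\dots,2^j(b+1)\}$, where $b\ge0$ is an integer. Let $m=1+\lfloor\log_2T\rfloor$.

> **Algorithm 2: Challenge$(\mathsf{Base},C)$**
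>
> For phases $i=1,2,\dots$, set $N_i=\lceil4T/i\rceil$. Let $W$ be the next $N_i$ episodes, truncated at $T$. Discard all learners and start an incumbent $\mathsf{Base}(N_i)$. For each $t\in W$:
>
> 1. For each slot $I\subseteq W$ beginning at $t$, start a challenger $\mathsf{Base}(|I|)$ with probability $p_I=\frac12\sqrt{|I|/N_i}$. Its lead is $Z_I=0$.
> 2. With probability $1/2$, the episode is a *training* episode. The incumbent plays and updates.
> 3. Otherwise it is a *test* episode. Draw $j$ uniformly from $\{0,\dots,m-1\}$.
>    - If a challenger of level $j$ is active, it plays and updates, and the return $Y$ is added to its lead.
>    - If not, the incumbent plays without updating. When $j=0$, subtract $Y$ from the lead of every active challenger.
> 4. If some $Z_I>5C\sqrt{|I|}$, raise an *alarm* and end the phase. Otherwise, retire each challenger whose slot is over or whose lead is below $-5C\sqrt{|I|}$.

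**Theorem 5.1.** Assume $|Y|\le3$, $J_t^\star\le1$ and $C\ge10\log(3T)$. Suppose $\{1,\dots,T\}$ splits into $\mathcal L$ intervals, called *pieces*, with the following property. For every $n$, $\mathsf{Base}(n)$ has expected regret at most $C\sqrt n$ on every fixed set of at most $n$ episodes inside one piece. Then Algorithm 2, which knows neither the pieces nor $\mathcal L$, satisfies

$$
\mathbb E\,\mathrm{Reg}(T)=O\big(C\log^2(3T)\sqrt{\mathcal LT}\big).
$$

Combining the two algorithms gives the main result.

**Theorem 5.2 (Main Theorem).** Under Assumption 3.1, run Algorithm 2 with AdvantageHedge and $C=121\,d\log(3T)$. For every $\tau\ge0$ and a universal constant $c$,

$$
\mathbb E\,\mathrm{Reg}(T)\le c\log^3(3T)\Big(\min\Big\{Bd\sqrt{L_TT},\ Bd\sqrt T+B^{2/3}d^{5/6}\Delta_T^{1/3}T^{2/3}\Big\}+\sqrt d\,\varepsilon T\Big).
$$

For finite MDPs, take $\mathcal H$ to be the space of all functions. If rewards lie in $[0,1]$, then $|A_t^\star|\le H$, so $B=H^2$ is admissible. Together with (1), this gives the following.

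**Corollary 5.3.** Consider MDPs with $S$ states in total and rewards in $[0,1]$, at any temperature $\tau>0$. If the optimal policy changes at most $L-1$ times, then

$$\mathbb E\,\mathrm{Reg}(T)=\widetilde O\big(H^2SK\sqrt{LT}\big),$$

however the rewards and transitions change. The bound does not depend on $\tau$, and $L$ need not be known.

## 6 Lower Bounds and Examples

### 6.1 Optimality of the Rates

The standard bandit constructions (Besbes et al., 2014; Cheung et al., 2019) fit within Assumption 3.1.

**Proposition 6.1.** Let $\tau=0$, $H=1$ and $d\ge2$. There are an action set and a space $\mathcal H$ with the following property. For every algorithm, every integer $L\ge1$ and every $\Delta>0$, some sequence with $\varepsilon=0$, $L_T\le L$ and $\Delta_T\le\Delta$ forces

$$
\mathbb E\,\mathrm{Reg}(T)=\Omega\Big(\min\Big\{BT,\ Bd\sqrt{LT},\ Bd\sqrt T+(Bd)^{2/3}\Delta^{1/3}T^{2/3}\Big\}\Big).
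$$

In terms of $(B,d,L,T)$, multi-step problems with arbitrarily changing dynamics are thus no harder than piecewise-stationary linear bandits, up to logarithms.

### 6.2 Policy Switches at Zero Temperature

At $\tau=0$, the optimal policy no longer determines the advantage, and Corollary 5.3 fails.

**Theorem 6.2.** Let $\tau=0$, $|G|\le1$, $K\ge2$ and $L\le T$. Let $\Pi$ be a known finite class of at least two deterministic policies. Suppose time splits into $L$ intervals, on each of which one member of $\Pi$ is optimal in every episode.

1. An algorithm that does not know $L$ has expected regret $\widetilde O\big(\sqrt{K^HLT\log|\Pi|}\big)$.
2. Every algorithm has worst-case expected regret $\Omega\big(\min\{T,\sqrt{K^HLT}\}\big)$. This holds with two states per layer and $|\Pi|=K^H$, even if each interval's policy is optimal from every state.

Part 2 uses a combination lock with randomly relabeled states, as in Tian et al. (2021).

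### 6.3 Time-Smoothed Bellman Error

Averaging the Bellman error over a window, as in the outer objective of Bohne et al. (2026), does not exploit a stable advantage.

Take $H=K=2$ and $\tau=0$, with initial state $s_0$ and second-layer states $x,y$. Call $x$ good in odd episodes and $y$ good in even ones. The good state pays 1 and the other pays 0. At $s_0$, action 1 pays 0 and leads to the good state. Action 2 pays $1/2$ and leads to the other state. Then $Q_t^\star(s_0,\cdot)=(1,1/2)$ in every episode, and $\Delta_T=0$.

Collect data with a fixed policy that tries both actions, and average the population squared Bellman error over any even window. In the pooled data, both actions lead to $x$ and $y$ with equal probability. For every fixed target network, the unconstrained minimizer $f$ therefore has $f(s_0,2)=f(s_0,1)+1/2$. Its greedy policy loses $1/2$ per episode. Theorem 5.2 gives regret $\widetilde O(\sqrt T)$ on the same sequence.

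## 7 Conclusion

A stable advantage function is enough for learning with polynomial regret, even when the dynamics change in every episode and the amount of drift is unknown. Under entropy regularization, this is a condition on the optimal policy alone.

AdvantageHedge enumerates a net. For general features, polynomial time is impossible unless NP = RP, already in a fixed MDP with linear $Q^\star$ and $V^\star$ (Kane et al., 2022). For finite MDPs, we leave open both an efficient algorithm and whether the factor $SK$ can be reduced to the stationary $\sqrt{SK}$. The gap of $d^{1/6}$ under gradual drift is also open, as are faster rates at a fixed positive temperature.

## Appendix A: Regret Analysis

### A.1 Preliminary Lemmas

We have $V_0=V_{A_t^\star}=0$, so the Lipschitz property of $V$ gives

$$
\nu(f)\le\min\{1,\|f-A_t^\star\|\}\qquad(f\in\mathcal F).\tag{2}
$$

When $\pi_g$ is played, the return is

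$$
Y=G-g(\xi)+\sum_hV_g(s_h).\tag{3}
$$

This also holds at $\tau=0$. Hence $|Y|\le3$. The expected regularization term is a sum of relative entropies, so $J_t^\star\le1$. The regret of an episode therefore lies in $[0,4]$.

**Proof of Lemma 4.1.** Telescoping gives

$$
G-A_t^\star(\xi)=V_t^\star(s_1)+\sum_h\big(r_h+V_t^\star(s_{h+1})-Q_t^\star(s_h,a_h)\big).
$$

Each summand has mean zero given the history up to $(s_h,a_h)$. ∎

**Proof of Lemma 4.2.** Write $k=k_q$, and let $\Sigma$ be the matrix in its definition. Since $q$ has full support, every $\psi(g)$ lies in the range of $\Sigma$. Hence

$$\sum_fq(f)k(f,g)u(f)=u(g)\quad\text{for every affine }u.$$

For a fixed trajectory, $f\mapsto G-f(\xi)$ is affine, which proves part 1. Applying the same identity to $u=1$ and to $u=k(f,\cdot)$, and using symmetry, gives

$$
\sum_gq(g)k(f,g)=1,\qquad\sum_gq(g)k(f,g)^2=k(f,f).\tag{4}
$$

Also $\sum_fq(f)k(f,f)=\operatorname{rank}\Sigma\le d+1$. Since $|G-f(\xi)|\le2$, part 3 follows.

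For part 2, condition on $g$ and apply Lemma 4.1:

$$
\mathbb EX(f)=J_t^\star\,\mathbb Ek(f,g)+\mathbb E\big[k(f,g)\,(A_t^\star-f)(\xi)\big].
$$

By (4), the first term is $J_t^\star$. By (4) and Cauchy–Schwarz, the second has absolute value at most $\|f-A_t^\star\|\sqrt{k(f,f)}$. ∎

### A.2 Regret Analysis for Algorithm 1

**Proof of Theorem 4.4.** Fix an episode $t$ and condition on the past. Write $\langle q,u\rangle=\sum_fq(f)u(f)$ and $J_t(q)=\sum_gq(g)J_t(\pi_g)$. We use the inequality $|\operatorname{clip}(x)-x|\le x^2/4$.

*The comparator.* Let $f\in\mathcal F$, $\delta_t=\|f-A_t^\star\|$ and $\kappa=k(f,f)$.

If $\eta^2\kappa\le1$, Lemma 4.2 and (2) give

$$
\mathbb Ez(f)\ge\eta J_t^\star-\eta\delta_t\sqrt\kappa-\eta^2\kappa+2\eta^2\kappa-\eta\delta_t\ge\eta J_t^\star-\delta_t^2/4-\eta\delta_t.
$$

If $\eta^2\kappa>1$, then $z(f)\ge-1+2-\eta\delta_t\ge\eta J_t^\star-\eta\delta_t$.

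Since $\eta\delta_t\le\eta^2+\delta_t^2/4$, both cases give

$$
\mathbb Ez(f)\ge\eta J_t^\star-\eta^2-\delta_t^2/2.\tag{5}
$$

*The normalizer.* Part 1 of Lemma 4.2 and (3) give $\mathbb E\langle q,X\rangle\le J_t(q)+\langle q,\nu\rangle$. Pointwise,

$$
z(f)\le\eta X(f)+\tfrac14\eta^2X(f)^2+2\eta^2k(f,f)-\eta\nu(f),
$$

$$
z(f)^2\le3\eta^2\big(X(f)^2+4k(f,f)+1\big).
$$

Part 3 of Lemma 4.2 now yields

$$
\mathbb E\langle q,z\rangle\le\eta J_t(q)+3\eta^2(d+1),\qquad\mathbb E\langle q,z^2\rangle\le27\eta^2(d+1).
$$

We have $z\le3$, and $e^x\le1+x+2x^2$ for $x\le3$. Therefore

$$
\mathbb E\log\langle q,e^z\rangle\le\eta J_t(q)+57\eta^2(d+1).\tag{6}
$$

*Summation.* The increment of $\log q(f)$ is $z(f)-\log\langle q,e^z\rangle$. Its total increase is at most $\log|\mathcal F|$. Choose $f$ as in Definition 4.3, subtract (6) from (5), and sum over the calm set. Since $n\eta^2=1$,

$$
\eta\,\mathbb E\,\mathrm{Reg}\le d\log(3T)+57(d+1)+1+\tfrac92d\le121\,d\log(3T).\qquad∎
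$$

### A.3 Regret Analysis for Algorithm 2

**Proof of Theorem 5.1.** In Steps 1–4, fix a phase with budget $N$ and window $W$, and condition on the history before it.

The MDPs are fixed in advance, and the incumbent updates only in training episodes. We may therefore generate the phase in two stages. First draw the training/test coins and the incumbent's entire run on $W$, as if no alarm occurred. Then generate the launches and the test episodes. Let $\mathcal G$ be the $\sigma$-field of the first stage.

Let $\rho_t\in[0,4]$ be the regret in $M_t$ of the incumbent's current distribution. For $I\subseteq W$, let $R(I)$ be the sum of $\rho_t$ over the test episodes in $I$. These quantities are $\mathcal G$-measurable.

*Step 1: regret within a piece.* Let $P$ be the intersection of $W$ with the piece in which the phase begins. Given the coins, the training episodes in $P$ form a fixed set, so their expected regret is at most $C\sqrt N$. The coin at time $t$ is fair and independent of $\rho_t$. Hence

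$$
\mathbb ER(P)\le C\sqrt N.\tag{7}
$$

For a challenger on slot $I$, let $\rho_t^I$ be the regret of its current distribution. Let $R'(I)$ be the sum of $\rho_t^I$ over the test episodes in which it is active. If $I$ lies in one piece, then, given $\mathcal G$ and the history at launch,

$$
\mathbb ER'(I)\le mC\sqrt{|I|}.\tag{8}
$$

To see this, let the challenger run to the end of $I$, which can only increase $R'(I)$. It is selected in each test episode with probability $1/m$, independently of its current distribution. Given the selections, it runs on a fixed subset of $I$.

*Step 2: the leads.* While a challenger is active,

$$
Z_I=\frac1m\sum_t(\rho_t-\rho_t^I)+U_I.\tag{9}
$$

The sum is over the test episodes since launch, and $U_I$ is a martingale given $\mathcal G$. Its increments lie in intervals of length 6. By the maximal Azuma–Hoeffding inequality,

$$
\mathbb P\big(\max|U_I|>C\sqrt{|I|}\big)\le2e^{-C^2/18}\le\frac1{8T}.\tag{10}
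$$

This also holds conditionally on $\mathcal G$ and the history at launch.

*Step 3: false alarms.* Suppose slot $I$ raises an alarm at a time in $P$. By (9), either the event in (10) occurs or $R(I\cap P)>4mC\sqrt{|I|}$.

The launch coins are independent of $\mathcal G$. There are at most $T$ slots, and each episode lies in at most $m$ of them. Markov's inequality and (7) give

$$
\mathbb P(\text{alarm in }P)\le\frac18+\sum_Ip_I\frac{\mathbb ER(I\cap P)}{4mC\sqrt{|I|}}\le\frac18+\frac{m\,\mathbb ER(P)}{8mC\sqrt N}\le\frac14.\tag{11}
$$

*Step 4: a poor incumbent is replaced.* Call a slot $I\subseteq W$ *bad* if it lies in one piece and $R(I)>10mC\sqrt{|I|}$. Badness is determined by $\mathcal G$.

Suppose a challenger is launched on a bad slot. By (8), Markov's inequality and (10), with probability at least $1/2$ we have both

$$R'(I)\le4mC\sqrt{|I|}\quad\text{and}\quad\max|U_I|\le C\sqrt{|I|}.$$

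On this event, (9) shows that the lead never falls below $-5C\sqrt{|I|}$. It also shows that the lead exceeds $5C\sqrt{|I|}$ by the end of $I$, unless the phase has already ended.

A phase that reaches a bad slot therefore ends within it with conditional probability at least $p_I/2$. Slots of one level are disjoint. So the expected number of bad slots of level $j$ that are reached is at most $4\sqrt{N/2^j}$, and

$$
\mathbb E\sum_{I\text{ bad and reached}}\sqrt{|I|}\le4m\sqrt N.\tag{12}
$$

Let $\Phi\subseteq W$ be the episodes actually played in the phase. Let $D$ range over the nonempty intersections of $\Phi$ with the pieces. Partition each $D$ into maximal dyadic intervals, allowing singletons. There are at most two of each length, so the square roots of their lengths sum to at most $7\sqrt{|D|}$.

Halve every bad interval, and repeat until none is bad. Every resulting interval $I$, including each singleton, satisfies $R(I)\le10mC\sqrt{|I|}$. Each is either an original interval or half of a bad slot that was reached. By (12),

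$$
\mathbb ER(\Phi)\le10mC\Big(7\,\mathbb E\sum_D\sqrt{|D|}+4\sqrt2\,m\sqrt N\Big).\tag{13}
$$

*Step 5: the cost of challengers.* Return to the actual order of play, and condition on the history before the coin of episode $t$. The expected regret of that episode is

$$\rho_t+\frac1{2m}\sum_{I\text{ active}}(\rho_t^I-\rho_t).$$

The expected increment of an active lead is $(\rho_t-\rho_t^I)/(2m)$. Summing over time gives

$$
\mathbb E\,\mathrm{Reg}(T)=2\,\mathbb E\sum_{\text{phases}}R(\Phi)-\mathbb E\sum_{\text{challengers}}Z_I^{\rm final}.\tag{14}
$$

The retirement rule ensures $Z_I^{\rm final}\ge-5C\sqrt{|I|}-3\ge-6C\sqrt{|I|}$. A window contains at most $N/2^j$ slots of level $j$. The challengers of one phase thus contribute at most $\sum_I6Cp_I\sqrt{|I|}\le3mC\sqrt N$ to (14).

*Step 6: the number of phases.* Let $n\le T$ be the number of phases. Each phase is of at least one of four types.

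- It is the last phase.
- It meets two pieces. There are at most $\mathcal L-1$ such phases.
- It uses its full budget. It then has length at least $4T/n$, so there are at most $n/4$ such phases.
- It ends with an alarm inside its first piece. By (11), the expected number of these is at most $\mathbb En/4$.

Hence $\mathbb En\le\mathcal L+\mathbb En/2$, that is, $\mathbb En\le2\mathcal L$.

Since $N_i\le5T/i$, we have $\sum_{i\le n}\sqrt{N_i}\le2\sqrt{5nT}$. Over all phases there are at most $n+\mathcal L$ sets $D$, so $\sum_D\sqrt{|D|}\le\sqrt{(n+\mathcal L)T}$. Substituting into (13) and (14) and applying Jensen's inequality gives $\mathbb E\,\mathrm{Reg}(T)=O(m^2C\sqrt{\mathcal LT})$. ∎

### A.4 Proof of the Main Theorem

Subsets of calm sets are calm. By Theorems 4.4 and 5.1, any partition into $\mathcal L$ calm intervals gives regret $O(d\log^3(3T)\sqrt{\mathcal LT})$. It remains to construct such partitions.

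Let $1\le\ell\le\min\{T,d/\varepsilon^2\}$. Consider an interval of length at most $\ell$ inside which the advantage has total variation at most $\sqrt{d/\ell}$. Choose $f\in\mathcal F$ within $\varepsilon+1/T$ of its first advantage function. Then $\|f-A_t^\star\|\le3\sqrt{d/\ell}$ throughout, so the interval is calm.

Cut time after every $\lfloor\ell\rfloor$ episodes, which makes at most $2T/\ell$ cuts. Then add cuts in one of two ways.

*Switches.* Take $\ell=\min\{T,d/\varepsilon^2\}$ and cut at every change of the advantage. This gives

$$\mathcal L\le L_T+2+2T\varepsilon^2/d.$$

*Gradual drift.* Take $\ell=\min\{T,\ d/\varepsilon^2,\ (T\sqrt d/\Delta_T)^{2/3}\}$. Cut whenever the cumulative variation reaches a new multiple of $\sqrt{d/\ell}$. This adds at most $\Delta_T\sqrt{\ell/d}$ cuts, so

$$
\mathcal L\le3+2T\varepsilon^2/d+3(T\Delta_T^2/d)^{1/3}.
$$

These two estimates give the two bounds. If either choice has $\ell<1$, the corresponding bound follows from $\mathrm{Reg}(T)\le4T$. Rescaling by $B$ completes the proof. ∎

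## Appendix B: Proofs for Section 6

### B.1 Proof of Proposition 6.1

Take $B=1$ and $p=d-1$. There is one state, the actions are $a\in\{-1,1\}^p$, and $\mathcal H$ consists of the affine functions of $a$. Fix an integer $n\ge p^2$ and put $\alpha=1/(8\sqrt n)$.

For each block of $n$ episodes, draw $\theta$ independently and uniformly from $\{-\alpha,\alpha\}^p$. The reward is $\pm1$ with mean $\langle\theta,a\rangle$. Then $A^\star(a)=\langle\theta,a\rangle-p\alpha$, which has norm at most 1.

Flipping one coordinate of $\theta$ changes each mean by $2\alpha$, and all means lie in $[-1/2,1/2]$. The relative entropy of the observations in a block is therefore at most $16n\alpha^2/3=1/12$. By Pinsker's inequality, each coordinate of each action has the wrong sign with probability at least $3/8$. A wrong sign costs $2\alpha$, so the expected regret is at least $pT/(11\sqrt n)$.

Choose

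$$
n=\max\Big\{p^2,\ \lceil T/L\rceil,\ \min\{T,\lceil(pT/\Delta)^{2/3}\rceil\}\Big\}.
$$

There are at most $L$ blocks. If $n\ge T$, there is no drift. Otherwise $\Delta_T\le2p\alpha T/n\le\Delta$. Substituting $n$ gives the claimed bound on average, and hence for some fixed sequence. ∎

### B.2 Proof of Theorem 6.2

*Upper bound.* We use the Exp4 algorithm of Auer et al. (2002) on trajectories. Write $\pi\sim\xi$ if $\pi$ chooses every action in $\xi$. Draw a policy from the current weights $q$, and assign the losses

$$
\widehat\ell(\pi)=\frac{(1-G)\,\mathbf 1\{\pi\sim\xi\}}{q\{\pi':\pi'\sim\xi\}}\ge0.
$$

Relative to uniformly random actions, the episode has density $K^H\mathbf 1\{\pi\sim\xi\}$ under $\pi$. It has density $K^Hq\{\pi':\pi'\sim\xi\}$ under the mixture. Thus $\mathbb E\widehat\ell(\pi)=1-J_t(\pi)$ and $\mathbb E\langle q,\widehat\ell^{\,2}\rangle\le4K^H$.

On at most $n$ episodes with a common optimal policy in $\Pi$, exponential weights with rate $\eta$ has expected regret at most $\eta^{-1}\log|\Pi|+2\eta K^Hn$. The best $\eta$ makes this at most $3\sqrt{K^Hn\log|\Pi|}$. Now apply Theorem 5.1 with $C=3\sqrt{K^H\log|\Pi|}+10\log(3T)$.

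*Lower bound.* Let $\Pi$ consist of the $K^H$ fixed action sequences, and draw a secret $a^\star\in\Pi$ uniformly. Independently for every episode and layer, declare one of the two states good, uniformly at random.

The episode starts in the good state. Playing $a_h^\star$ in the good state leads to the next good state, and every other state-action pair leads to the next bad state. The only reward is at layer $H$ and takes values $\pm1$. Its mean is $\alpha>0$ for action $a_H^\star$ in the good state, and zero otherwise. The policy $a^\star$ is optimal from every state in every episode.

The observed states are independent uniform bits, whatever the actions and the secret. The reward has mean $\alpha$ exactly when the whole action sequence equals $a^\star$. Any learner is therefore a randomized learner for a $K^H$-armed bandit with one uniformly chosen biased arm. For a suitable $\alpha$, its expected regret over $n$ rounds is $\Omega(\min\{n,\sqrt{K^Hn}\})$ (Auer et al., 2002, proof of Theorem 5.1).

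Repeat this construction independently on $L$ blocks of length $\lfloor T/L\rfloor$, and extend the last block to time $T$. Averaging over the secrets and the labels gives a fixed sequence with the claimed regret. ∎
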